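# The Complexity of Minimizing Eccentricity Metrics with Several k-Source Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

For three eccentricity metrics, an optimal spanning tree shared by $k$ sources can be found in polynomial time. We ask what happens when $t$ trees are available and either each source or each receiver is assigned to one of them. The six resulting problems are polynomially solvable for fixed $t$. When $t$ is part of the input and $\mathcal P\ne\mathcal{NP}$, we determine their approximation thresholds. With sources assigned, the thresholds are $2$, $1+1/(2e)$ and $3/2$. With receivers assigned, they are $1+1/e$, $2-1/k$ and $2$, for every fixed $k\ge2$. The lower bounds hold for unit edge lengths. The upper bound $1+1/(2e)$ relies on a $k$-median algorithm from a recent preprint; without it, we obtain $1.212$ for that problem.

## 1 Introduction

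A multicast protocol may route all of its messages along one shared tree, or it may keep a separate tree for every sender. The first choice needs little state in the routers, and the second gives the least delay. Between them lies the option of maintaining a limited number $t$ of trees. This paper studies how well such trees can be chosen.

There are two natural ways to use the trees. In the *source model*, each source transmits on one tree and the receivers listen to all of them. In the *receiver model*, each receiver listens to one tree and the sources transmit on all of them. Every vertex is a receiver. The delay $D(s,v)$ is the distance from $s$ to $v$ in the tree assigned to $s$ in the first model, and in the tree assigned to $v$ in the second.

**k-Source Problems with t Spanning Trees**

*Instance:* A connected graph $G=(V,E)$ with positive rational edge lengths $l$, a set $S\subseteq V$ of $k\ge 2$ sources, and a positive integer $t\le |V|$.

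*Goal:* Find at most $t$ spanning trees of $G$, and an assignment to them, of minimum cost.

Table 1 gives the cost metrics and our results. An entry $c$ means that, for every $\varepsilon>0$, ratio $c+\varepsilon$ can be achieved in deterministic polynomial time, while ratio $c-\varepsilon$ is $\mathcal{NP}$-hard even for unit lengths. The four rational entries are achieved without the $\varepsilon$. In the source model $k$ is part of the input. In the receiver model the lower bounds hold for each fixed $k\ge2$.

| Problem | Cost Metric | Source Model | Receiver Model |
|---|---|---|---|
| k-SVET | $cost_4=\sum_{v\in V}\max_{s\in S}D(s,v)$ | $2$ | $1+1/e$ |
| k-SSET | $cost_5=\sum_{s\in S}\max_{v\in V}D(s,v)$ | $1+1/(2e)$ † | $2-1/k$ |
| k-MEST | $cost_6=\max_{s\in S,\,v\in V}D(s,v)$ | $3/2$ | $2$ |

*Table 1: Approximation Thresholds When t Is Part of the Input.* † The upper bound uses the preprint [17]. Without it, we place this threshold between $1+1/(2e)\approx1.184$ and $1+1/(e+2)\approx1.212$.

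The names and numbering of the metrics are those of Connamacher and Proskurowski [6]. For $t=1$, they showed that k-SVET and k-SSET are solved by a shortest paths tree rooted at a suitable point. The same was known for k-MEST [14, 15], and faster algorithms appear in [9]. Zappala and Fabbri [19] evaluated multicast with several shared trees experimentally, placing the roots by a $k$-center approximation. We know of no earlier approximation thresholds for several trees.

Choosing the roots is a clustering problem, but the constants differ from the usual ones: $3$ for $k$-supplier [13] and $1+2/e$ for $k$-median [12, 17]. The reason is that a single tree already bounds every delay, and it is most effective when the clusters are wide. We prove the lower bounds in Section 2, all from one family of graphs. Section 3 gives the algorithms, one of which rests on a new tail bound for a known rounding procedure.

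We end this section with notation. A *point* is a vertex or a location on an edge. Distance in $G$ is written $d$, and distance in a tree $T$ is written $d_T$. For a point $\chi$ and a nonempty $Z\subseteq V$, let $ecc_Z(\chi)=\max_{z\in Z}d(\chi,z)$. To form the tree $T_\chi$, subdivide $G$ at $\chi$ if necessary, take a shortest paths tree from $\chi$, and undo the subdivision, deleting the new vertex if it is a leaf. Then $T_\chi$ is a spanning tree of $G$, and

$$d_{T_\chi}(u,v)\le d(u,\chi)+d(\chi,v)\qquad\text{for all }u,v\in V. \tag{1}$$

The optimal cost is denoted by $OPT$.

## 2 The Lower Bounds

The following observation is implicit in [6, Lemmas 3.6 and 3.9]. It lets us describe an arbitrary solution by $t$ points.

**Observation 2.1.** For every spanning tree $T$ and nonempty $Z\subseteq V$, there is a point $\chi$ such that
$$d(v,\chi)+ecc_Z(\chi)\le\max_{z\in Z}d_T(v,z)\qquad\text{for all }v\in V.$$

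*Proof.* Choose $a,b\in Z$ with $d_T(a,b)=2\rho$ maximum, and let $\chi$ be the midpoint of their path in $T$. For any vertex $v$, the path to $a$ or the path to $b$ contains $\chi$. Hence $\max\{d_T(v,a),d_T(v,b)\}=d_T(v,\chi)+\rho$. For $v\in Z$ this gives $d_T(v,\chi)\le\rho$. Since $d\le d_T$, the claim follows. $\square$

We call any point with this property a *$Z$-center* of $T$.

### 2.1 Two Covering Problems

A *covering instance* consists of an integer $t$ and a graph $H$ with unit lengths whose vertices are partitioned into $F$ and $U$. The set $U$ is independent, and each of its vertices has a neighbor in $F$. A *selection* is a nonempty set $C\subseteq F$ with $|C|\le t$. A vertex of $U$ is *far* from $C$ if its distance from $C$ is at least $3$.

The first lemma is Feige's theorem on maximum coverage [8], with $H$ the incidence graph of the sets $F$ and the elements $U$. Its use for location problems goes back to Guha and Khuller [12].

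**Lemma 2.2.** For every $\delta>0$, it is $\mathcal{NP}$-hard to distinguish the following cases, even if $F$ is independent.

- *Yes:* some selection contains a neighbor of every vertex of $U$.
- *No:* every selection leaves at least $(1/e-\delta)|U|$ vertices far.

In the receiver model the vertices of $F$ must be served as well, so we need a second lemma. Its proof adapts the layered construction that Chuzhoy et al. [3] used for $k$-center with costs.

**Lemma 2.3.** It is $\mathcal{NP}$-hard to distinguish the following cases.

- *Yes:* some selection is within distance $1$ of every vertex of $H$.
- *No:* every selection leaves some vertex of $U$ far.

*Proof.* We use two known $\mathcal{NP}$-hard gap problems.

(a) For some constants $\Delta$ and $\eta>0$: given an integer $\tau$ and a graph $J$ with $n$ vertices and maximum degree at most $\Delta$, decide whether $J$ has a vertex cover of size at most $\tau$ or none of size at most $\tau+2\eta n$ [2, 18].

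(b) For any constant $\gamma>0$: given a hypergraph $(W,\mathcal E)$ with $N=|W|$, decide whether some set of at most $\gamma N$ vertices meets every hyperedge or every set of at least $\gamma N$ vertices contains a hyperedge [7].

Take $\gamma=\eta/(2\Delta)$ and reduce one 3-SAT formula to both problems. By taking disjoint copies of $J$, we may assume $\eta n\ge2$. Let
$$F=\{z\}\cup(V(J)\times W)\cup(E(J)\times W),\qquad U=E(J)\times\mathcal E,\qquad t=\tau N+\lfloor\eta nN\rfloor .$$
Join $z$ to all of $V(J)\times W$. Join $(v,w)$ to $(g,w)$ when $v$ is an end of the edge $g$. Join $(g,w)$ to $(g,h)$ when $w$ belongs to the hyperedge $h$.

Suppose the formula is satisfiable, and let $C_1$ and $C_2$ be the covers in (a) and (b). The set $\{z\}\cup(C_1\times W)\cup(E(J)\times C_2)$ dominates $H$. Its size is at most $1+\tau N+\Delta n\gamma N\le\tau N+\eta nN$, so it is a selection.

Now suppose the formula is unsatisfiable, and let $C$ be a selection. For $w\in W$, let $C_w$ consist of each $v\in V(J)$ with $(v,w)\in C$, together with one end of each edge $g$ with $(g,w)\in C$. Then $\sum_w|C_w|\le t$. Call $(g,w)$ *free* if neither end of $g$ is in $C_w$.

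Adding one end of each such $g$ to $C_w$ gives a vertex cover of $J$. So there are at least $N(\tau+2\eta n)-t\ge\eta nN$ free pairs. As $J$ has at most $\Delta n$ edges, some $g$ forms a free pair with at least $\gamma N$ vertices $w$, and these vertices contain a hyperedge $h$.

The vertices of $F$ within distance $2$ of $(g,h)$ are the pairs $(g,w)$ and $(v,w)$ with $w\in h$ and $v$ an end of $g$. None of them is in $C$, so $(g,h)$ is far. $\square$

### 2.2 The Hub Graph

Given a covering instance and integers $q\ge2$ and $\ell\ge1$, construct a graph $G(q,\ell)$ with unit lengths as follows. Add to $H$ a set of $q$ *hubs*, each adjacent to all of $F$. Attach to each hub its own path of $\ell-1$ edges, and call the last vertex of this path a *tip*. For $\ell=1$ the tips are the hubs.

Each $f\in F$ is at distance $\ell$ from every tip, at most $2$ from every vertex of $F$, and at most $3$ from every vertex of $U$. A path from $F$ to $U$ through a hub has length at least $3$, so far vertices remain far. For a point $\chi$, let $f(\chi)$ be a nearest vertex of $F$.

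**Lemma 2.4.** Let $\chi$ be a point of $G(q,\ell)$. For all tips $y$ except at most one,
$$d(y,\chi)+d(\chi,u)\ge\ell+d(f(\chi),u)\qquad\text{for all }u\in U.$$

*Proof.* Removing the points of $F$ separates the tips from one another. Thus, for all tips $y$ but at most one, every path from $\chi$ to $y$ meets $F$, and $d(y,\chi)\ge\ell+d(f(\chi),\chi)$. The triangle inequality completes the proof. $\square$

### 2.3 The Source Model

**Theorem 2.5.** For every $\varepsilon>0$, it is $\mathcal{NP}$-hard in the source model to approximate k-MEST within $3/2-\varepsilon$, k-SSET within $1+1/(2e)-\varepsilon$, or k-SVET within $2-\varepsilon$. This holds for unit lengths, with $k$ and $t$ part of the input.

*Proof.* Take an instance from Lemma 2.2 with $\delta<1/e$ small, and let $S=U$. In the Yes case we use the trees $T_f$ for $f$ in the selection, and assign each source to the tree of a neighbor.

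For k-MEST and k-SSET, use $G(2,3)$. Here $ecc_V(f)=3$ for all $f\in F$, so in the Yes case every delay is at most $4$.

In the No case, consider any solution. Let $\chi_i$ be a $V$-center of its $i$th tree, and let $C$ be the selection formed by the vertices $f(\chi_i)$. By Lemma 2.4, a source $u$ assigned to the $i$th tree satisfies
$$\max_v D(u,v)\ge d(u,\chi_i)+ecc_V(\chi_i)\ge 3+d(u,C).$$
This is at least $4$ for every source and at least $6$ for a far one. Hence $cost_6\ge6$ and $cost_5\ge(4+2/e-2\delta)|U|$, compared with at most $4$ and $4|U|$ in the Yes case.

For k-SVET, use $G(q,1)$ with $q=\lceil|V(H)|/\delta\rceil$. In the Yes case each hub contributes at most $2$ and each other vertex at most $4$. So $cost_4\le(2+4\delta)q$.

In the No case, discard unused trees. Let $S_i$ be the set of sources assigned to the $i$th tree, and let $\chi_i$ be an $S_i$-center of that tree. Some source $u$, say $u\in S_j$, is far from the selection formed by the vertices $f(\chi_i)$. For all hubs $y$ but at most one,
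$$\max_s D(s,y)\ge d(y,\chi_j)+d(\chi_j,u)\ge4 .$$
Thus $cost_4\ge4(q-1)\ge(4-4\delta)q$. $\square$

### 2.4 The Receiver Model

**Theorem 2.6.** For every fixed $k\ge2$ and $\varepsilon>0$, it is $\mathcal{NP}$-hard in the receiver model to approximate k-MEST within $2-\varepsilon$, k-SSET within $2-1/k-\varepsilon$, or k-SVET within $1+1/e-\varepsilon$. This holds for unit lengths, with $t$ part of the input.

*Proof.* We use $G(k,1)$ with the hubs as sources. In the Yes case, each vertex is assigned to $T_f$ for a nearest vertex $f$ of the selection.

For k-MEST and k-SSET, start from Lemma 2.3. In the Yes case every vertex, including each hub, is within distance $1$ of its root. So $cost_6\le2$ and $cost_5\le2k$.

In the No case, discard unused trees. Let $V_i$ be the set of receivers of the $i$th tree, and let $\chi_i$ be a $V_i$-center of that tree. Some $u\in U$, say $u\in V_j$, is far from all the vertices $f(\chi_i)$. By Lemma 2.4, at least $k-1$ sources $s$ satisfy
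$$\max_vD(s,v)\ge d(s,\chi_j)+d(\chi_j,u)\ge4 .$$
The remaining source is at distance $2$ from $u$ in the graph. Hence $cost_6\ge4$ and $cost_5\ge4k-2$.

For k-SVET, start from Lemma 2.2. Replace every vertex of $U$ by the same number of copies, so that $|F|+k\le\delta|U|$. This preserves both cases. In the Yes case each vertex of $U$ contributes at most $2$ and each other vertex at most $3$, so $cost_4\le(2+3\delta)|U|$.

In the No case, let $\chi_i$ be an $S$-center of the $i$th tree, and let $C$ consist of the vertices $f(\chi_i)$. By Lemma 2.4, each $u\in U$ contributes at least $1+d(u,C)$. Therefore $cost_4\ge(2+2/e-2\delta)|U|$. $\square$

## 3 The Algorithms

All of our algorithms return trees of the form $T_\chi$. We first restrict the roots to a set of polynomial size, and then treat the six problems.

### 3.1 A Sufficient Set of Roots

We use a variant of the discretization of McMahan and Proskurowski [15]. Let $P$ consist of the vertices and, on each edge $(p,p')$, the points whose offset $\theta$ from $p$ satisfies
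$$\theta+d(p,u)=l(p,p')-\theta+d(p',v)$$
for some $u,v\in V$. Then $|P|\le|V|+|E||V|^2$.

**Lemma 3.1.** For every nonempty $Z\subseteq V$, every spanning tree has a $Z$-center in $P$.

*Proof.* Suppose a $Z$-center lies strictly between consecutive points of $P$ on an edge $(p,p')$. Along this edge,
$$ecc_Z=\max_{z\in Z}\min\{\theta+d(p,z),\ l(p,p')-\theta+d(p',z)\}.$$
Inside the interval, none of the increasing linear functions in this expression meets a decreasing one. So $ecc_Z$ is linear on the interval, with slope $\pm1$. Move the center to the end where $ecc_Z$ is smaller. Its distance from any vertex increases by no more than $ecc_Z$ decreases, so it remains a $Z$-center. $\square$

To treat both models together, let $(X,Y)=(S,V)$ in the source model and $(X,Y)=(V,S)$ in the receiver model. Thus the members of $X$ are the ones assigned to trees. Put
$$c(x,\chi)=d(x,\chi)+ecc_Y(\chi).$$

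**Theorem 3.2.** For each fixed $t$, all six problems can be solved in polynomial time.

*Proof.* First suppose the cost is the sum or maximum, over $x\in X$, of the largest delay between $x$ and $Y$. Apply Lemma 3.1 with $Z=Y$ to each tree. This gives a set $R\subseteq P$ with $|R|\le t$ such that the largest delay of each $x$ is at least $\min_{\chi\in R}c(x,\chi)$. Conversely, by (1), any such $R$ gives a solution in which these values are upper bounds. It suffices to try every $R$.

Otherwise, the cost is the sum, over $y\in Y$, of the largest delay between $y$ and $X$. Apply Lemma 3.1 to each used tree, with $Z$ the set assigned to it. This covers $X$ by at most $t$ balls with centers $\chi_i\in P$, each radius $\rho_i$ being the distance from $\chi_i$ to a vertex. The cost is at least $\sum_{y}\max_i(d(y,\chi_i)+\rho_i)$. By (1), any such cover gives a solution of at most this cost. There are at most $(|P||V|)^t$ covers to try. $\square$

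### 3.2 k-MEST and k-SSET in the Receiver Model

For these two problems, a single tree rooted at a source already has the best possible worst-case ratio.

**Theorem 3.3.** In the receiver model, k-MEST has a polynomial time $2$-approximation and k-SSET has a polynomial time $(2-1/k)$-approximation.

*Proof.* Let $z$ be a source with $\kappa=ecc_V(z)$ minimum. Every solution has $cost_6\ge\kappa$ and $cost_5\ge k\kappa$. In $T_z$, the delays from $z$ are at most $\kappa$ and all delays are at most $2\kappa$. This tree therefore has $cost_6\le2\kappa$ and $cost_5\le(2k-1)\kappa$. $\square$

### 3.3 k-MEST and k-SVET in the Source Model

**Theorem 3.4.** In the source model, k-MEST has a polynomial time $3/2$-approximation and k-SVET has a polynomial time $2$-approximation.

*Proof.* Following Gonzalez [10], choose $\min\{t,k\}$ sources as roots, each as far as possible from those already chosen. Assign every source to the tree of its nearest root, and let $\rho$ be the largest distance from a source to its root. Call this the *clustered* solution. The algorithm returns the cheapest among it and the single trees $T_\chi$, $\chi\in P$.

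Fix an optimal solution, and let $m(v)$ be the largest delay at $v$ in it. Every root is a source and so is within distance $m(v)$ of $v$. Hence the clustered solution satisfies
$$\max_sD(s,v)\le m(v)+\rho\qquad\text{for all }v\in V. \tag{2}$$
We may assume $\rho>0$. Then the roots and a source farthest from them form $t+1$ sources at pairwise distance at least $\rho$. Two of these, $s$ and $s'$, share a tree $T$ in the optimal solution.

For k-MEST, let $\chi\in P$ be a $V$-center of $T$. Adding its inequalities for $s$ and $s'$ gives $\rho+2\,ecc_V(\chi)\le2\,OPT$. So $T_\chi$ costs at most $2\,OPT-\rho$. By (2), the clustered solution costs at most $OPT+\rho$. The smaller of these is at most $\frac32OPT$.

For k-SVET, let $\chi$ be an $\{s,s'\}$-center of $T$. Since $ecc_{\{s,s'\}}(\chi)\ge\rho/2$, we have $d(v,\chi)\le m(v)-\rho/2$ for all $v$. Let $z$ be a vertex minimizing $m$. In $T_z$, every delay at $v$ is at most
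$$ecc_S(z)+d(z,\chi)+d(\chi,v)\le m(v)+2m(z)-\rho. \tag{3}$$
Use (2) if $\rho\le m(z)$, and (3) otherwise. In either case one candidate gives every $v$ a largest delay of at most $m(v)+m(z)\le2m(v)$. $\square$

### 3.4 k-SSET in the Source Model

By the proof of Theorem 3.2, both remaining problems ask for a set $R\subseteq P$ with $|R|\le t$ that minimizes
$$c(R)=\sum_{x\in X}\min_{\chi\in R}c(x,\chi).$$
Let $\chi_0\in P$ minimize $ecc_Y$, and put $r=ecc_Y(\chi_0)>0$. Subdivide $G$ at the points of $P$. At each $\chi\in P$ with $ecc_Y(\chi)>r$, attach a pendant edge of length $ecc_Y(\chi)-r$, and let its outer end represent $\chi$. Write $\hat d$ for distance in the resulting network. Then
$$c(x,\chi)=r+\hat d(x,\chi).$$
Thus $OPT-r|X|$ is the optimum of a metric median problem with clients $X$, candidate facilities $P$, and at most $t$ facilities to open. This problem is customarily called *metric $k$-median*.

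We combine a median algorithm with the greedy method of Nemhauser, Wolsey and Fisher [16], started from $\chi_0$. The idea of maximizing the improvement over a fallback solution also appears in [5].

**Theorem 3.5.** Suppose metric $k$-median with specified candidate facilities has a polynomial time $\alpha$-approximation, where $\alpha>1$. Then for every $\varepsilon>0$, k-SSET in the source model can be approximated in polynomial time within
$$1+\frac{\alpha-1}{e(\alpha-1)+2}+\varepsilon .$$

*Proof.* Write $OPT=k(r+a)$. The median algorithm gives a solution of cost at most $OPT+k(\alpha-1)a$.

For a second solution, start with $R=\{\chi_0\}$, and $t-1$ times add the point that decreases $c(R)$ most. Since $S\subseteq V=Y$, each source has $c(s,\chi_0)\le2r$. So initially $c(R)-OPT\le k(r-a)$.

At any stage, the decreases obtained by adding the points of an optimal set separately sum to at least $c(R)-OPT$. Each step therefore multiplies this difference by at most $1-1/t$. The final cost is at most $OPT+k\beta(r-a)$, where $\beta=(1-1/t)^{t-1}$.

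Let the better of the two solutions cost $OPT+kw$. Then
$$r+a=2a+(r-a)\ge w\left(\frac2{\alpha-1}+\frac1\beta\right),$$
and the approximation ratio is $1+w/(r+a)$. Since $\beta$ tends to $1/e$, the stated bound holds once $t$ exceeds a constant depending on $\varepsilon$. For smaller $t$, use Theorem 3.2. $\square$

Cohen-Addad et al. [4] achieve $\alpha=2+\varepsilon$ for every fixed $\varepsilon>0$. The preprint [17] gives a deterministic polynomial time algorithm with $\alpha=1+2/e+\varepsilon$, for finite rational metrics with specified candidate facilities.

**Corollary 3.6.** For every $\varepsilon>0$, k-SSET in the source model has a randomized polynomial time $(1+\frac1{e+2}+\varepsilon)$-approximation using [4], and a deterministic polynomial time $(1+\frac1{2e}+\varepsilon)$-approximation using [17].

### 3.5 k-SVET in the Receiver Model

Here we reach the threshold directly, without a median algorithm. Passing through any source shows that $d(\chi,\chi_0)\le ecc_S(\chi)+r$. Consequently,
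$$\hat d(x,\chi_0)\le\hat d(x,\chi)+2r\qquad\text{for all }x\in V,\ \chi\in P. \tag{4}$$

We will round a vector $y\in[0,1]^P$ with coordinate sum $t$ as follows. While $y$ is not integral, choose two fractional coordinates whose points are *closest* under $\hat d$. Varying these two coordinates within $[0,1]$, with their sum fixed, traces a segment. Replace $y$ by a random end of this segment, keeping its expectation unchanged. After at most $|P|$ steps, exactly $t$ coordinates equal $1$, and their points are *selected*.

This is pipage rounding [1] with a particular order of pairs. In spatial sampling, pairing nearby units in this way is called the local pivotal method [11]. In the next lemma, $y(Z)$ denotes $\sum_{i\in Z}y_i$. The bound $e^{-y(A)}$ is standard, and the further factor comes from choosing closest pairs.

**Lemma 3.7.** Let $B\subseteq A\subseteq P$ and $\sigma\ge0$. Suppose that, under $\hat d$, the points of $B$ are pairwise within $\sigma$, and $A$ contains every point of $P$ within $\sigma$ of $B$. Then the probability that no point of $A$ is selected is at most
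$$e^{-y(A)}\min\left\{1,\ \tfrac12e^{1-y(B)}\right\}.$$

*Proof.* Let $Q_Z=\prod_{i\in Z}(1-y_i)$. On the segment of any step, $Q_Z$ is constant, linear, or a concave quadratic. Its expectation therefore never increases. Initially $Q_A\le e^{-y(A)}$, and at the end $Q_A$ is the indicator of the event in question. This proves the first bound.

For the second, put
$$\Phi=\tfrac12e^{1-2y(B)}\,Q_{A\setminus B}.$$
Call $y$ *settled* if at most one coordinate in $B$ is fractional. A settled vector remains settled. For such a vector, either $Q_B=0$ or $Q_B=1-y(B)\le\frac12e^{1-2y(B)}$, by the inequality $1+\xi\le e^\xi$. Hence $Q_A\le\Phi$. Define $\Psi=Q_A$ when $y$ is settled and $\Psi=\Phi$ otherwise, so that always $\Psi\le\Phi$.

Suppose $y$ is not settled. Then the chosen pair is at distance at most $\sigma$, and we check that $\Phi$ is concave on the segment.

- If neither point is in $B$, then $\Phi$ is a constant positive multiple of $Q_{A\setminus B}$.
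- If both are in $B$, then $\Phi$ is constant.
- If exactly one is in $B$, then the other, $j$, is in $A\setminus B$. On the segment, $\Phi$ is a constant nonnegative multiple of $(1-y_j)e^{2y_j}$, whose second derivative is $-4y_je^{2y_j}\le0$.

It follows that the expectation of $\Psi$ never increases, whether or not $y$ is settled. At the end $\Psi=Q_A$, and initially $\Psi\le\Phi\le\frac12e^{1-y(B)-y(A)}$. $\square$

**Theorem 3.8.** For every $\varepsilon>0$, k-SVET in the receiver model has a deterministic polynomial time $(1+1/e+\varepsilon)$-approximation.

*Proof.* By Theorem 3.2 we may assume $t\ge4/\varepsilon$. Solve the linear program
$$\min\sum_{x\in V}\sum_{\chi\in P}\hat d(x,\chi)z_{x\chi}\quad\text{subject to}\quad\sum_\chi z_{x\chi}=1\ \ (x\in V),\quad 0\le z_{x\chi}\le y_\chi\le1,\quad\sum_\chi y_\chi=t .$$
With $a_x=\sum_\chi\hat d(x,\chi)z_{x\chi}$, we have $\sum_x(r+a_x)\le OPT$. Round $y$ as above, and add $\chi_0$ to the selected points. Let $L_x$ be the $\hat d$-distance from $x$ to the resulting set. We first show that
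$$\mathbb E[r+L_x]\le(1+1/e)(r+a_x). \tag{5}$$

Fix $x$, and let $h=\min_{\chi\in P}\hat d(x,\chi)$. By (4), $L_x\le h+2r$. Let $u(\rho)\in[0,1]$ be the sum of $z_{x\chi}$ over the points with $\hat d(x,\chi)>\rho$, so that $\int_h^\infty u(\rho)\,d\rho=a_x-h$.

Apply Lemma 3.7 with $\sigma=2\rho/3$, where $A$ and $B$ consist of the points within $\rho$ and $\rho/3$ of $x$, respectively. Here $y(A)\ge1-u(\rho)$ and $y(B)\ge1-u(\rho/3)$. Writing $b(u)=\max\{0,1-e^u/2\}$, we obtain
$$\Pr[L_x>\rho]\le e^{u(\rho)-1}\bigl(1-b(u(\rho/3))\bigr)\le\frac{e^{u(\rho)}-b(u(\rho/3))}{e}.$$
Put $h'=\max\{h,(h+2r)/3\}$, and note that $h'-h\ge\frac23(r-h)$. Integrating, and substituting for $\rho/3$ in the second term, gives
$$\mathbb E L_x\le h+\frac1e\left[\int_h^{h+2r}e^{u(\rho)}\,d\rho-3\int_h^{h'}b(u(\rho))\,d\rho\right].$$

For $0\le u\le1$ we have
$$e^u\le1+(e+1)u\qquad\text{and}\qquad e^u-3b(u)\le-\tfrac12+(e+1)u .$$
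The first inequality follows from convexity. In the second, the left side is convex on each of $[0,\ln2]$ and $[\ln2,1]$, so three values suffice. At $u=0,\ln2,1$ the left side equals $-\frac12,\,2,\,e$, and the right side equals $-\frac12,\ 2.077\ldots,\ e+\frac12$.

Use the second inequality on $[h,h']$ and the first on $[h',h+2r]$. Then
$$\begin{aligned}
\mathbb EL_x&\le h+\frac1e\left[2r-\tfrac32(h'-h)+(e+1)(a_x-h)\right]\\
&\le h+\frac1e\bigl[r+h+(e+1)(a_x-h)\bigr]\\
&=(1+1/e)\,a_x+r/e,
\end{aligned}$$
which proves (5).

Next we remove the randomness. For each $x$ and $\rho$, let $\Psi_{x,\rho}$ be whichever of the functions $Q_A$ and $\Psi$ in Lemma 3.7 gives the smaller bound for the initial vector. Consider the function of $y$ obtained by summing $h+\int_h^{h+2r}\Psi_{x,\rho}\,d\rho$ over all $x$, each with its own $h$. It has $\mathcal O(|V||P|)$ terms, since for each $x$ the sets $A$ and $B$ change at no more than $2|P|$ values of $\rho$.

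By the calculation above, this function is initially at most $(1+1/e)OPT-r|V|$. At the end it is at least $\sum_xL_x$. At each step, one of the two outcomes does not increase it. Evaluate both outcomes to within $\varepsilon r/(4|P|)$ and take the smaller. The accumulated loss is at most $\varepsilon r/2\le\varepsilon\,OPT/2$.

Finally, if $\chi_0$ was not selected, we have one root too many. Delete the selected point that serves the fewest receivers, and assign these receivers to $\chi_0$. By (4), the cost increases by at most $2r|V|/t\le\varepsilon\,OPT/2$. $\square$

## 4 Conclusion

With one spanning tree, the three eccentricity metrics are minimized by the same method, and that method extends to any fixed number of trees. When the number of trees is part of the input, the problems separate. Their approximation thresholds depend both on the metric and on whether sources or receivers are assigned. We have matched all six lower bounds, five of them without any $k$-median algorithm.

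It would be useful to have a direct algorithm for the sixth, k-SSET in the source model. Closest-pair rounding is a candidate, but our analysis of it does not give $1+1/(2e)$. Other open directions are the three $\mathcal{NP}$-hard metrics of [6] with several trees, and the model in which every message travels on all trees and only its earliest copy counts.
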